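\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsfonts}
\def\E{{\rm E}}
\def\Var{{\rm Var}}
\def\Re{{\rm Re}\,}
\def\T{\mathbb{T}}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{remark}{\bf Remark}

\begin{document}

\title{The limits of kernel estimation of the entropy in ranked set sampling: real and complex kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how far the resubstitution estimator of the entropy can be improved by the choice of its kernel. The density is periodic in $p$ variables, bounded away from zero and $s$-H\"older. The data are a consistent ranked set sample of fixed set size, which may be a simple random sample, and the logarithm is truncated below the lower bound of the density. Kernels are symmetric, uniformly bounded and supported in a fixed cube; they may take negative values and may vary with the sample size. For real kernels and $p\ge8$, we prove that uniform root-$n$ consistency is attainable if and only if $s\ge p/2-1$. For $(2p-4)/(p-4)\le s\le p/2-1$, the best rate is exactly $n^{-2s/(2s+p-2)}$. We then construct a complex-valued product kernel that removes the obstruction. With complex kernels, root-$n$ consistency is attainable if and only if $s>p/4$, in every dimension and with no correction term. The construction is applied to the mutual information and the Kullback--Leibler divergence.
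\end{abstract}

\section{Introduction}

When exact measurements are expensive but units can be compared cheaply, the comparisons can be used to decide which units to measure. This is the idea of ranked set sampling (RSS), due to McIntyre (1952). Sets of $k$ units are ranked, one unit of each rank is measured, and the cycle is repeated $m$ times, which gives $n=mk$ independent observations. Al-Saleh and Al-Omari (2002) iterated the ranking to obtain multistage RSS. Simple random sampling (SRS) is the case $k=1$.

Much of nonparametric statistics has been carried over to these designs. Dell and Clutter (1972) treated the mean, Stokes and Sager (1988) the distribution function, and Chen (1999) the density. Ranking reduces the variance of a sample average and leaves its expectation unchanged. The gain therefore matters for a nonlinear functional only if the bias is small.

For the entropy, Joe (1989) studied the average of $-\log f_n$ over the sample, where $f_n$ is a kernel density estimate. He found that a suitable kernel cancels its leading bias term. Hall and Morton (1993) examined the roles of dimension, smoothness and tails. Amini and Mahdizadeh (2015) adapted Joe's estimator to RSS and multistage RSS, and reported a mean square error (MSE) of order $n^{-1}$ in dimension $p\le2$.

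In higher dimensions the results depend on the smoothness $s$. Under SRS, the leave-one-out kernel estimator of Kandasamy et al.\ (2015) is root-$n$ consistent for $s\ge p/2$. The weighted nearest neighbour estimator of Berrett et al.\ (2019) is efficient for $s>p/2$, and allows unbounded support. For densities bounded away from zero, Laurent (1996) reached $s>p/4$ by estimating a quadratic correction term. No estimator is root-$n$ consistent when $s<p/4$ (Birg\'e and Massart, 1995).

We determine where the uncorrected estimator stands between these thresholds, for positive periodic densities and bounded, compactly supported, symmetric kernels. With real kernels in dimension $p\ge8$, the threshold is exactly $p/2-1$. The cause is that the square of a real kernel has a positive second moment. The square of a complex kernel need not, and with complex kernels the threshold drops to $p/4$ in every dimension. The value $p/4$ is classical. What is new, to our knowledge, is that the plain resubstitution formula reaches it, and that no real kernel in our class does so when $p\ge8$.

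Several ideas are borrowed. Our real kernel combines Joe's condition with a kernel of high order. Cancelling a bias by means of imaginary noise goes back to Stefanski (1989). The doubling of smoothness in a convolution was used for $\int f^2$ by Gin\'e and Nickl (2008). The Efron--Stein inequality was applied to kernel estimators of functionals by Kandasamy et al.\ (2015). The complex kernel uses the partition of Prouhet (see Wright, 1959).

Section 2 contains the lower bound, the two kernels and the resulting thresholds. Section 3 treats the mutual information and the Kullback--Leibler divergence. Section 4 gives numerical examples. Proofs are in the Appendix.

\section{The estimator}

We work on the torus $\T^p=\mathbb{R}^p/\mathbb{Z}^p$. Let $\|f\|_s$ be the sum of the supremum norms of the derivatives of $f$ of order at most $\lceil s\rceil-1$ and the H\"older seminorms, of exponent $s-\lceil s\rceil+1$, of those of top order. Fix $0<a<1<L$, and let $\Sigma_s$ be the class of densities with $f\ge a$ and $\|f\|_s\le L$. We estimate $H(f)=-\int f\log f$.

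The observations $X_{[i]j}$, $i\le k$, $j\le m$, are independent, $X_{[i]j}$ has density $f_{[i]}$, and $k$ is fixed. Our only assumption on the ranking is consistency:
\begin{description}
\item (C1) $k^{-1}\sum_{i=1}^k f_{[i]}=f$.
\end{description}
This covers multistage designs and imperfect ranking. We relabel the sample as $X_1,\ldots,X_n$ and write $q_l$ for the density of $X_l$. Then $\sum_l q_l=nf$ and $q_l\le kf$.

Put $Q=[-1,1]^p$. Let ${\cal K}_B$ be the class of Borel functions $K:\mathbb{R}^p\to\mathbb{C}$ such that
\begin{description}
\item (C2) $K(-u)=K(u)$;\qquad (C3) $\int K=1$;
\item (C4) $|K|\le B$, and $K=0$ outside $Q$.
\end{description}
For $0<\gamma<1/2$, regard $K_\gamma=\gamma^{-p}K(\cdot/\gamma)$ as a function on $\T^p$, and put $\lambda=n\gamma^p$. Fix $0<\tau<a$. The estimator is
\begin{equation}\label{est}
H_n=-\frac1n\sum_{l=1}^n\ell(f_n(X_l)),\qquad f_n(x)=\frac1n\sum_{l=1}^nK_\gamma(x-X_l),
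\end{equation}
where $\ell(z)=\log\max(|z|,\tau)$. This is the estimator of Amini and Mahdizadeh (2015), with the logarithm extended so that it is defined for every kernel. The function $\ell$ is Lipschitz with constant $1/\tau$. Write
$$\beta_n=\sup_{f\in\Sigma_s}|\E H_n-H(f)|,\qquad R_n=\sup_{f\in\Sigma_s}\{\E(H_n-H(f))^2\}^{1/2}.$$
We say that $H_n$ is \emph{root-$n$ consistent} if $R_n=O(n^{-1/2})$. Throughout, $\gamma=\gamma_n\to0$, and $K$ may vary with $n$ within one class ${\cal K}_B$. The constants $c,C$ and those implied by $O(\cdot)$ do not depend on $n$, on $f\in\Sigma_s$ or on $K\in{\cal K}_B$.

\subsection{Characteristics of the estimator}

For a bounded positive function $g$ on $Q$, let $\Pi$ be a Poisson process on $Q$ with intensity $\lambda g$. Define
$$Y=\lambda^{-1}\Big\{K(0)+\sum_{U\in\Pi}K(U)\Big\},\qquad \Phi(g)=\E\,\ell(Y).$$
For $x\in\T^p$, put $f^x(u)=f(x-\gamma u)$. The first lemma shows that ranking has almost no effect on the bias.

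\begin{lemma}\label{l1}
We have $\E H_n-H(f)=b(f)+O(\gamma^p+n^{-1})$, where
$$b(f)=\int f(x)\{\log f(x)-\Phi(f^x)\}\,{\rm d}x.$$
\end{lemma}

\begin{lemma}\label{l2}
Fix $d>0$ and $C_0>1$. Suppose that $C_0^{-1}\le g\le C_0$ and that $\mu=\int Kg$ satisfies $\Re\mu\ge\tau+d$. The following hold uniformly in $K$ and $g$ as $\lambda\to\infty$.
\begin{description}
\item (i) For each $J\ge1$,
$$\Phi(g)=\Re\Big\{\log\mu+\sum_{r=1}^J\frac{(-1)^{r-1}\E(Y-\mu)^r}{r\mu^r}\Big\}+O(\lambda^{-(J+1)/2}).$$
\item (ii) For each $r\ge1$, the $r$th derivative of $\Phi$ at $g$, in bounded real directions $h_1,\ldots,h_r$, is $\int_{Q^r}A_r(u^1,\ldots,u^r)\prod_i h_i(u^i)\,{\rm d}u^i$. The function $A_r$ depends on $u^i$ only through $K(u^i)$, and
$$A_r=\Re\Big\{(-1)^{r-1}(r-1)!\,\mu^{-r}\prod_iK(u^i)\Big\}+O(\lambda^{-1}).$$
\item (iii) If $K$ is real, $\kappa=\int K^2$ and $g$ is a constant $y$, then
$$A_1(u)=\frac{K(u)}{y}+\frac{(\kappa-K(0))K(u)-K(u)^2/2}{\lambda y^2}+O(\lambda^{-2}).$$
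\end{description}
\end{lemma}

\begin{lemma}\label{l3}
If $\lambda\ge n^\delta$ for some $\delta>0$, then
$$H_n-\E H_n=-\frac1n\sum_{l=1}^n\{\log f(X_l)+H(f)\}+\rho_n,\qquad \sup_{f\in\Sigma_s}\E\rho_n^2=o(n^{-1}).$$
In particular, $R_n\le\beta_n+O(n^{-1/2})$.
\end{lemma}

The lower bound is as follows.

\begin{theorem}\label{t1}
Let $0<s<p/2$, $K=K_n\in{\cal K}_B$ and $\gamma\to0$.
\begin{description}
\item (i) Along any subsequence on which $\lambda$ is bounded, $\liminf\beta_n>0$.
\item (ii) If $\lambda\to\infty$, then $\beta_n\ge c\gamma^{2s}$ for large $n$.
\item (iii) If $\lambda\to\infty$ and the kernels are real, then for large $n$ also
$$\beta_n\ge c\min\{\gamma^4,\ \gamma^2/\lambda\}.$$
\end{description}
\end{theorem}

Part (iii) describes a conflict. Unless the second moment of $K$ is small, smoothing causes a bias of order $\gamma^4$. If it is small, nothing can offset the second moment of $K^2$, and a bias of order $\gamma^2/\lambda$ appears.

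\subsection{Choosing the kernel and the bandwidth}

Both of our kernels have the product form $K(u)=\prod_{i=1}^pk_0(u_i)$, where $k_0$ is an even step function on $[-1,1]$. Fix an integer $M>2s$, and divide $[1/2,1]$ into equal intervals $I_1,\ldots,I_M$. A polynomial of degree less than $M$ whose integral over each $I_i$ vanishes has $M$ zeros, so it is zero. Hence a function that is constant on each $I_i$ can be given any prescribed moments of orders $0,\ldots,M-1$. In particular, there is an even real function $w$, constant on each $I_i$ and supported on $1/2\le|u|\le1$, with
\begin{equation}\label{ord}
\int w(u)u^\alpha\,{\rm d}u=\begin{cases}1,&\alpha=0,\\0,&0<\alpha<M.\end{cases}
\end{equation}

\medskip\noindent{\bf The real kernel.} In the same way, choose an even step function $\zeta$ on $[-1,1]$ that equals one on $(-1/2,1/2)$ and has vanishing moments of orders $0,\ldots,M-1$. For small $\eta\in(0,1/2)$, the quadratic equation
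$$t=2^{-1/p}\Big(\int w^2+t^2\eta\int\zeta^2\Big)$$
has a real root $t$. Put $k_0=w+t\zeta(\cdot/\eta)$. The two terms have disjoint supports. Thus $k_0$ satisfies \eqref{ord}, and $K$ satisfies Joe's condition $K(0)=\frac12\int K^2$.

\begin{theorem}\label{t2}
Let $2\le s\le p/2$. With this real kernel and $\gamma=n^{-1/(2s+p-2)}$,
$$\beta_n=O(n^{-2s/(2s+p-2)}),\qquad R_n=O(n^{-1/2}+n^{-2s/(2s+p-2)}).$$
\end{theorem}

\noindent{\bf The complex kernel.} Fix an integer $J\ge2$, and define $z_0,\ldots,z_{J-1}\in\mathbb{C}$ by the factorization
\begin{equation}\label{roots}
\sum_{r=0}^J\frac{(-Jt)^r}{r!}=\prod_{j=0}^{J-1}(1-z_jt).
\end{equation}
For $J=2$ these numbers are $1\pm{\rm i}$; their mean is one and the mean of their squares is zero. Divide each $I_i$ into $J^M$ equal cells, numbered $\nu=0,\ldots,J^M-1$ from the left. Let $\sigma(\nu)$ be the sum of the base-$J$ digits of $\nu$, reduced modulo $J$. On cell $\nu$ put
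$$k_0(u)=z_{\sigma(\nu)}\,w(u).$$
Put $k_0=0$ on $[0,1/2)$, and extend $k_0$ evenly.

\begin{lemma}\label{l4}
The resulting product kernel has $K(0)=0$. For every polynomial $P$ of degree less than $M$,
$$\int KP=P(0),\qquad \int K^rP=0\quad(2\le r\le J).$$
\end{lemma}

\begin{theorem}\label{t3}
Let $p\ge1$, $s>0$, $0<\delta<1$ and $J\ge2/\delta$. With this complex kernel and $\gamma=n^{-(1-\delta)/p}$,
$$\beta_n=O(n^{-2s(1-\delta)/p}+n^{\delta-1}).$$
If $s>p/4$ and $\delta<\min\{1/2,\,1-p/(4s)\}$, then, uniformly over $\Sigma_s$,
\begin{equation}\label{lin}
H_n-H(f)=-\frac1n\sum_{l=1}^n\{\log f(X_l)+H(f)\}+o_{L^2}(n^{-1/2}).
\end{equation}
\end{theorem}

\subsection{The critical smoothness and the relative efficiency}

\begin{corollary}\label{c1}
Consider all choices of $B$, of kernels $K_n\in{\cal K}_B$ and of bandwidths $\gamma_n\to0$.
\begin{description}
\item (i) For every $p\ge1$, some choice makes $H_n$ root-$n$ consistent if and only if $s>p/4$.
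\item (ii) For $p\ge8$, some choice with real kernels makes $H_n$ root-$n$ consistent if and only if $s\ge p/2-1$.
\item (iii) For $p\ge8$ and $(2p-4)/(p-4)\le s\le p/2-1$, the smallest order of $R_n$ attainable with real kernels is $n^{-2s/(2s+p-2)}$.
\end{description}
\end{corollary}

Under \eqref{lin}, the MSE is $\sigma_k^2/n+o(n^{-1})$, where
$$\sigma_k^2=\frac1k\sum_{i=1}^k\Var\log f(X_{[i]1})\le\Var_f\log f(X).$$
For fixed $f_{[1]},\ldots,f_{[k]}$, the central limit theorem gives $\sqrt n(H_n-H(f))\to N(0,\sigma_k^2)$. Under SRS, $\sigma_1^2=\Var_f\log f(X)$ is the information bound (Laurent, 1996; Berrett et al., 2019). If $\sigma_k^2>0$, the efficiency of RSS relative to SRS tends to $\sigma_1^2/\sigma_k^2\ge1$. So the complex kernel gives the full variance reduction of the average of $-\log f(X_l)$ whenever $s>p/4$.

\begin{remark}\rm
The torus removes boundary effects. We do not treat the entropy truncated to a bounded set $S\subset\mathbb{R}^p$, which is the target in Amini and Mahdizadeh (2015). After rescaling, (C4) covers every bounded kernel of compact support, including Joe's piecewise linear kernel, but not the Gaussian kernel. For real kernels we make no claim that Theorem \ref{t1} is sharp when $p\le7$ or $s<(2p-4)/(p-4)$.
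\end{remark}

\section{Applications}

In this section $s>p/4$, and $k_0$ and $\delta$ are as in the second part of Theorem \ref{t3}.

\subsection{Estimation of the mutual information}

Write $X=(X^{(1)},X^{(2)})$, with marginal densities $f^{(1)}$ and $f^{(2)}$. The mutual information is $I=H(f^{(1)})+H(f^{(2)})-H(f)$. The marginals satisfy the same bounds as $f$, and the marginal samples satisfy (C1). Estimate each entropy by \eqref{est}, using the product kernel and the bandwidth of Theorem \ref{t3} for its own dimension. Adding three instances of \eqref{lin} shows that the resulting estimator satisfies
$$\hat I-I=\frac1n\sum_{l=1}^n\Big\{\log\frac{f(X_l)}{f^{(1)}(X_l^{(1)})f^{(2)}(X_l^{(2)})}-I\Big\}+o_{L^2}(n^{-1/2}).$$

\subsection{Estimation of the Kullback--Leibler divergence}

Let $X'_1,\ldots,X'_n$ be an independent consistent ranked set sample from $g\in\Sigma_s$, with density estimate $g_n$. Amini and Mahdizadeh (2015) proposed an estimator of $KL=\int f\log(f/g)$ and left its properties open. In our notation it is
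$$\widehat{KL}=\frac1n\sum_{l=1}^n\{\ell(f_n(X_l))-\ell(g_n(X_l))\}.$$

\begin{theorem}\label{t4}
Let $s>p/4$, and use the kernel and bandwidth of the second part of Theorem \ref{t3}. Uniformly over $f,g\in\Sigma_s$,
$$\widehat{KL}-KL=\frac1n\sum_{l=1}^n\Big\{\log\frac fg(X_l)-KL\Big\}-\frac1n\sum_{l=1}^n\Big\{\frac fg(X'_l)-1\Big\}+o_{L^2}(n^{-1/2}).$$
\end{theorem}

Both sums vanish when $f=g$, so this does not give the null distribution of a homogeneity test.

\section{Numerical examples}

Table \ref{tab} evaluates Corollary \ref{c1} in three cases where real kernels lose a power of $n$. These are asymptotic statements. The complex kernel has very many steps, and we make no claim about its performance in small samples.

\begin{table}[h]
\centering
\caption{Smoothness needed for root-$n$ consistency, and the best order of $R_n$ at a given $s$.}\label{tab}
\begin{tabular}{c|cc|ccc}\hline\hline
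$p$ & real & complex & $s$ & real & complex\\ \hline
10 & $s\ge4$ & $s>5/2$ & 3 & $n^{-3/7}$ & $O(n^{-1/2})$\\
12 & $s\ge5$ & $s>3$ & 4 & $n^{-4/9}$ & $O(n^{-1/2})$\\
20 & $s\ge9$ & $s>5$ & 6 & $n^{-2/5}$ & $O(n^{-1/2})$\\ \hline\hline
\end{tabular}
\end{table}

\section*{Appendix}

\noindent{\bf Proof of Lemma \ref{l1}.}
Condition on $X_l=x$. For $j\ne l$, the point $X_j$ lies in $x-\gamma Q$ with probability $\pi_j\le C\gamma^p$. Replace this Bernoulli number of points by a Poisson$(\pi_j)$ number of independent points with the same conditional law. Couple the two counts so that the Bernoulli count is one whenever the Poisson count is positive. The expected number of unmatched points is then $2(\pi_j-1+e^{-\pi_j})\le\pi_j^2$. For the index $l$, add an independent Poisson process on $x-\gamma Q$ with intensity $q_l$.

By (C1), the new points form a Poisson process with intensity $nf$ on $x-\gamma Q$. The map $X\mapsto(x-X)/\gamma$ turns it into one with intensity $\lambda f^x$. In all, $O(n\gamma^{2p}+\gamma^p)$ points are unmatched on average, and each changes $\ell(f_n(x))$ by at most $B/(\tau\lambda)$. Hence
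$$\E\{\ell(f_n(X_l))\mid X_l=x\}=\Phi(f^x)+O(\gamma^p+n^{-1}).$$
Integrate against $q_l$ and average over $l$. \hfill$\Box$

\medskip\noindent{\bf Proof of Lemma \ref{l2}.}
We have $\E Y=\mu+K(0)/\lambda$. For $r\ge2$, the $r$th cumulants of the real and imaginary parts of $Y$ are $O(\lambda^{1-r})$. Hence
\begin{equation}\label{mom}
\E|Y-\mu|^r=O(\lambda^{-r/2})\qquad(r\ge1).
\end{equation}
On the disc $|z-\mu|<d$ we have $\ell(z)=\Re\log z$. Let $D$ be the disc $|z-\mu|\le d/2$.

(i) The difference between $\ell(z)$ and its Taylor polynomial of degree $J$ at $\mu$ is $O(|z-\mu|^{J+1})$. On $D$ this is Taylor's theorem, and off $D$ it follows from the Lipschitz bound. Now use \eqref{mom}.

(ii) Put $\Delta_u\ell(z)=\ell(z+K(u)/\lambda)-\ell(z)$. Termwise differentiation of
$$\Phi(g)=e^{-\lambda\int g}\sum_{N\ge0}\frac{\lambda^N}{N!}\int_{Q^N}\ell\Big(\frac{K(0)+\sum_{i\le N}K(u^i)}{\lambda}\Big)\prod_{i\le N}g(u^i)\,{\rm d}u^i$$
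gives the stated form, with $A_r=\lambda^r\E\,\Delta_{u^1}\cdots\Delta_{u^r}\ell(Y)$. For $z\in D$ and large $\lambda$,
\begin{align*}
\lambda^r\Delta_{u^1}\cdots\Delta_{u^r}\ell(z)={}&\Re\Big[\{\log^{(r)}(\mu)+(z-\mu)\log^{(r+1)}(\mu)\}\prod_iK(u^i)\Big]\\
&+O(\lambda^{-1}+|z-\mu|^2),
\end{align*}
where $\log^{(r)}$ is the $r$th derivative of the logarithm. Off $D$ the left side is $O(\lambda^{r-1})$, so the same formula holds with error $O(\lambda^{r-1}|z-\mu|^{2r})$. Take expectations and use \eqref{mom}.

(iii) Here $\mu=y$. For real $z\in D$,
$$\lambda\Delta_u\ell(z)=\frac{K(u)}z-\frac{K(u)^2}{2\lambda z^2}+O(\lambda^{-2}).$$
Expand $z^{-1}$ to third order and $z^{-2}$ to first order about $y$. The resulting error is $O(\lambda^{-2}+\lambda^{-1}|z-y|^2+|z-y|^4)$. This bound also holds off $D$, where the left side is bounded. The claim follows from \eqref{mom} and
$$\E(Y-y)=\frac{K(0)}\lambda,\quad \E(Y-y)^2=\frac{\kappa y}\lambda+O(\lambda^{-2}),\quad \E(Y-y)^3=O(\lambda^{-2}).$$
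\hfill$\Box$

\medskip\noindent{\bf Proof of Lemma \ref{l3}.}
Put $\varepsilon=\lambda^{-1/4}+\gamma^{\min(s,1)}$. Given $X_l$, the value $f_n(X_l)$ is a sum of independent terms bounded by $B/\lambda$. Its variance is $O(1/\lambda)$ and its mean is $f(X_l)+O(\varepsilon)$. By Bernstein's inequality, there is an event $G$ with $P(G^c)\le Cne^{-c\sqrt\lambda}$ on which, for every $l$,
\begin{itemize}
\item $|f_n(X_l)-f(X_l)|\le C\varepsilon$, and
\item the cube $X_l-\gamma Q$ contains at most $C\lambda$ observations.
\end{itemize}

Let $T=\sum_l\{\ell(f_n(X_l))-\log f(X_l)\}$. Let $T_j$ be the same sum computed without $X_j$, keeping the factor $1/n$ in $f_n$. Since $T_j+1$ does not depend on $X_j$, the Efron--Stein inequality gives $\Var\,T\le\sum_j\E(T-T_j-1)^2$. Now
\begin{align*}
T-T_j={}&\ell(f_n(X_j))-\log f(X_j)\\
&+\sum_{l\ne j}\Big\{\ell(f_n(X_l))-\ell\Big(f_n(X_l)-\frac{K_\gamma(X_l-X_j)}n\Big)\Big\}.
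\end{align*}
On $G$ the first line is $O(\varepsilon)$, and at most $C\lambda$ terms of the sum are nonzero. For each of them $f_n(X_l)=f(X_j)+O(\varepsilon)$, so the term equals
$$\frac{\Re K_\gamma(X_l-X_j)}{nf(X_j)}+O(\varepsilon/\lambda).$$
By (C2), the sum is $\Re f_n(X_j)/f(X_j)+O(\varepsilon)=1+O(\varepsilon)$. Off $G$ we have $|T-T_j|\le Cn$. Therefore $\Var\,T\le Cn\varepsilon^2+Cn^4e^{-c\sqrt\lambda}=o(n)$. By (C1), $\rho_n=-(T-\E T)/n$. \hfill$\Box$

\medskip\noindent{\bf Proof of Theorem \ref{t1}.}
(i) Suppose that $\lambda$ is bounded and $\beta_n\to0$ along a subsequence. Put
$$e_N=\E\,\ell\big(\{K(0)+K(U_1)+\cdots+K(U_N)\}/\lambda\big),$$
where the $U_i$ are independent and uniform on $Q$. Then $|e_N-e_0|\le NB/(\tau\lambda)$. For a constant $y>0$ we have $\Phi(y)=e_0+G_n(y)$, where
$$G_n(y)=e^{-2^p\lambda y}\sum_{N\ge1}\frac{(2^p\lambda y)^N}{N!}(e_N-e_0).$$
The functions $G_n$ are entire and satisfy $|G_n(y)|\le C|y|e^{C|y|}$. By Montel's theorem, a further subsequence converges locally uniformly to an entire function $G_\infty$.

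Coupling two Poisson processes gives $|\Phi(g)-\Phi(g')|\le(B/\tau)\int_Q|g-g'|$. For small real $\theta$, the density $f_\theta(x)=1+\theta\cos2\pi x_1$ lies in $\Sigma_s$, and $\Phi(f_\theta^x)=e_0+G_n(f_\theta(x))+O(\gamma)$. By Lemma \ref{l1}, $b(f_\theta)-b(1)\to0$. Hence
$$\int f_\theta\log f_\theta=\int f_\theta\,G_\infty(f_\theta)-G_\infty(1)$$
for all small $\theta$. The right side is entire in $\theta$. The left side is
$$\sum_{j=2,4,\ldots}\frac{\theta^j}{j(j-1)}\int_0^1\cos^j(2\pi t)\,{\rm d}t,$$
which has radius of convergence one. This is a contradiction.

\smallskip
(ii) The Fourier coefficients of $K_\gamma$ are $\varphi_\xi=\int K(u)\cos(2\pi\gamma\,\xi\cdot u)\,{\rm d}u$, $\xi\in\mathbb{Z}^p$. Parseval's identity gives $\sum_\xi|\varphi_\xi|^2\le2^pB^2\gamma^{-p}$. So there is a $\xi\ne0$ with $|\xi|\le C/\gamma$ and $|\varphi_\xi|\le1/2$. For this $\xi$ we have $\Re(1-\varphi_\xi)^2\ge1/4$.

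Take $f(x)=1+\theta\cos(2\pi\xi\cdot x)$ with $\theta=c_1\gamma^s$, where $c_1>0$ is small enough that $f\in\Sigma_s$. Then $f^x=1+\theta h_x$, where $h_x(u)=\cos(2\pi\xi\cdot(x-\gamma u))$. Note that
$$\int h_x(u)\,{\rm d}x=0,\qquad \int K(u)h_x(u)\,{\rm d}u=\varphi_\xi\cos(2\pi\xi\cdot x).$$
Expand $\Phi(1+\theta h_x)$ to second order in $\theta$ by Lemma \ref{l2}(ii), multiply by $f(x)$ and integrate. The terms linear in $\theta$ vanish exactly, and
$$\int f(x)\Phi(f^x)\,{\rm d}x=\Phi(1)+\theta^2\Big\{\Re\Big(\frac{\varphi_\xi}2-\frac{\varphi_\xi^2}4\Big)+O(\lambda^{-1}+\theta)\Big\}.$$
Also $\int f\log f=\theta^2/4+O(\theta^4)$. Therefore
$$b(f)-b(1)=\theta^2\{\tfrac14\Re(1-\varphi_\xi)^2+o(1)\}\ge c\gamma^{2s}.$$
The error in Lemma \ref{l1} is $O(\gamma^p)=o(\gamma^{2s})$, because $s<p/2$. This proves (ii). It also shows that
\begin{equation}\label{bb}
\sup_{f\in\Sigma_s}|b(f)|\le C\beta_n.
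\end{equation}

\smallskip
(iii) Fix an integer $N\ge\max(2,s)$, and put $F(t)=1+\theta\cos2\pi t$. We fix $\theta>0$ so small that two conditions hold:
\begin{itemize}
\item the densities $F_j(x)=F(jx_1)$, $1\le j\le N+1$, lie in $\Sigma_s$;
\item Lemma \ref{l2} applies, with $d=(1-\tau)/2$, to every $g$ with $|g-1|\le\theta$.
\end{itemize}
Define
\begin{align*}
\Psi(h)&=\int_0^1F(t)\,\Phi\big(u\mapsto F(t-hu_1)\big)\,{\rm d}t,\\
\Psi_\infty(h)&=\int_0^1F(t)\log\Big\{\int K(u)F(t-hu_1)\,{\rm d}u\Big\}{\rm d}t.
\end{align*}
Both functions are even, since $F$ is even. By Lemma \ref{l2}(ii) and the chain rule,
\begin{equation}\label{der}
\Psi^{(r)}=\Psi_\infty^{(r)}+O(\lambda^{-1})=O(1)\qquad(1\le r\le2N+2).
\end{equation}
Since $b(F_j)=\int F\log F-\Psi(j\gamma)$, Taylor's theorem gives
$$b(F_j)=\int F\log F-\Psi(0)-\sum_{r=1}^Nj^{2r}\,\frac{\gamma^{2r}\Psi^{(2r)}(0)}{(2r)!}+O(\gamma^{2N+2}).$$
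The matrix $(j^{2r})$, $1\le j\le N+1$, $0\le r\le N$, is an invertible Vandermonde matrix. By (ii), $\gamma^{2N+2}=o(\beta_n)$. Solving the system and using \eqref{bb}, we get
\begin{equation}\label{two}
\gamma^2|\Psi''(0)|+\gamma^4|\Psi^{(4)}(0)|\le C\beta_n.
\end{equation}

Put $v_1=\int u_1^2K$ and $v_2=\int u_1^2K^2$. With $A_1,A_2$ evaluated at the constant function $F(t)$,
$$\Psi''(0)=\int_0^1F\Big\{F''\int A_1(u)u_1^2\,{\rm d}u+F'^2\iint A_2(u,u')u_1u_1'\,{\rm d}u\,{\rm d}u'\Big\}{\rm d}t.$$
The double integral vanishes, because $A_2$ is even in $u$. Moreover, $\int F''=0$ and $\int F''/F=\int(F'/F)^2$. So Lemma \ref{l2}(iii) gives
\begin{equation}\label{p2}
\Psi''(0)=\frac{(\kappa-K(0))v_1-v_2/2}{\lambda}\int_0^1\Big(\frac{F'}F\Big)^2+O(\lambda^{-2}).
\end{equation}
Next, the function $\int K(u)F(t-hu_1)\,{\rm d}u-F(t)$ equals $v_1h^2F''(t)/2+O(h^4)$, and its integral over $t$ is zero. Hence
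$$\Psi_\infty(h)=\int F\log F-\frac{v_1^2h^4}8\int\frac{F''^2}F+O(h^6).$$
By \eqref{der},
\begin{equation}\label{p4}
\Psi^{(4)}(0)=-3v_1^2\int_0^1\frac{F''^2}F+O(\lambda^{-1}).
\end{equation}

Since $K$ is real, splitting $Q$ at $|u_1|=\eta$ and using the Cauchy--Schwarz inequality gives
$$1=\int K\le2^pB\eta+\eta^{-1}(2^pv_2)^{1/2}.$$
With $\eta=1/(2^{p+1}B)$, this shows that $v_2\ge c>0$. Also $|\kappa-K(0)|\le2^pB^2+B$. Thus there is a constant $c_2>0$ such that, for large $\lambda$,
\begin{itemize}
\item if $|v_1|\le c_2$, then $|\Psi''(0)|\ge c/\lambda$, by \eqref{p2};
\item if $|v_1|>c_2$, then $|\Psi^{(4)}(0)|\ge c$, by \eqref{p4}.
\end{itemize}
In either case \eqref{two} gives the claim. \hfill$\Box$

\medskip\noindent{\bf Proof of Theorem \ref{t2}.}
By \eqref{ord}, $\mu(x)=\int Kf^x=f(x)+O(\gamma^s)$. By symmetry and $s\ge2$, $\int K^2f^x=\kappa f(x)+O(\gamma^2)$. Lemma \ref{l2}(i) with $J=3$ and the condition $K(0)=\kappa/2$ give
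\begin{align*}
\Phi(f^x)&=\log\mu+\frac{K(0)}{\lambda\mu}-\frac{\int K^2f^x}{2\lambda\mu^2}+O(\lambda^{-2})\\
&=\log\mu+O(\gamma^2/\lambda+\lambda^{-2}).
\end{align*}
Since $\int(\mu-f)=0$, we have $\int f\log(\mu/f)=O(\gamma^{2s})$. By Lemma \ref{l1},
$$\beta_n=O(\gamma^{2s}+\gamma^2/\lambda+\lambda^{-2}+\gamma^p).$$
For the stated bandwidth $\lambda=\gamma^{2-2s}$, so every term is $O(\gamma^{2s})$ when $2\le s\le p/2$. As $\lambda$ is a positive power of $n$, Lemma \ref{l3} gives the bound on $R_n$. \hfill$\Box$

\medskip\noindent{\bf Proof of Lemma \ref{l4}.}
The left side of \eqref{roots} is $e^{-Jt}+O(t^{J+1})$. Taking logarithms and comparing coefficients gives
\begin{equation}\label{ps}
\frac1J\sum_jz_j=1,\qquad \sum_jz_j^r=0\quad(2\le r\le J).
\end{equation}
If $\omega\ne1$ is a $J$th root of unity, then
$$\sum_{\nu=0}^{J^M-1}\omega^{\sigma(\nu)}e^{\nu t}=\prod_{i=0}^{M-1}\sum_{j=0}^{J-1}\omega^je^{jJ^it}=O(t^M),$$
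because each factor vanishes at $t=0$. So $\sum_\nu\omega^{\sigma(\nu)}\nu^\alpha=0$ for $\alpha<M$. By Fourier inversion modulo $J$, a polynomial in $\nu$ of degree less than $M$ has the same sum over each class $\{\nu:\sigma(\nu)=j\}$. The integral of $u^\alpha$ over cell $\nu$ of $I_i$ is such a polynomial when $\alpha<M$. Since $w$ is constant on $I_i$,
$$\int_{I_i}k_0^r\,u^\alpha\,{\rm d}u=\Big(\frac1J\sum_jz_j^r\Big)\int_{I_i}w^r\,u^\alpha\,{\rm d}u\qquad(\alpha<M).$$
Together with \eqref{ord} and \eqref{ps}, this proves the lemma for $p=1$. For general $p$, the integrals of monomials factorize. \hfill$\Box$

\medskip\noindent{\bf Proof of Theorem \ref{t3}.}
We show that, uniformly over $f,g\in\Sigma_s$,
\begin{equation}\label{cross}
\int f(x)\Phi(g^x)\,{\rm d}x=\int f\log g+O(\gamma^{2s}+n^{-1}).
\end{equation}
Take $Y$ with intensity $\lambda g^x$. Put $\mu=\int Kg^x$ and $\chi_r=\lambda^{1-r}\int K^rg^x$. Since $K(0)=0$,
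$$\E e^{t(Y-\mu)}=\exp\Big(\sum_{r\ge2}\chi_rt^r/r!\Big).$$
Thus, for $r\ge2$, the moment $\E(Y-\mu)^r$ is $\chi_r$ plus a fixed combination of products of at least two of $\chi_2,\ldots,\chi_{r-2}$. By Lemma \ref{l4} and Taylor's theorem,
$$\mu=g(x)+O(\gamma^s),\qquad \chi_r=O(\gamma^s)\quad(2\le r\le J).$$
Also $\lambda^{-(J+1)/2}\le n^{-1}$, because $\lambda=n^\delta$ and $J\ge2/\delta$. Lemma \ref{l2}(i) now gives
$$\Phi(g^x)=\log g(x)+\Re\Big\{\frac{\mu-g(x)}{g(x)}+\sum_{r=2}^J\frac{(-1)^{r-1}\chi_r}{r\,g(x)^r}\Big\}+O(\gamma^{2s}+n^{-1}).$$

Multiply by $f(x)$ and integrate. Each term in braces gives a bounded multiple of
$$\iint V(x)\,g(x-\gamma u)\,\Lambda({\rm d}u)\,{\rm d}x=\sum_{\xi\in\mathbb{Z}^p}\hat V(-\xi)\,\hat g(\xi)\,\hat\Lambda(\gamma\xi).$$
Here hats denote Fourier transforms, and $V=f/g^r$ has $\|V\|_s\le C$. The measure $\Lambda$ is $K(u)\,{\rm d}u$ minus the unit mass at $0$ if $r=1$, and is $K(u)^r\,{\rm d}u$ if $r\ge2$. By Lemma \ref{l4}, $\Lambda$ annihilates polynomials of degree less than $M$. Hence $|\hat\Lambda(\omega)|\le C\min(1,|\omega|^M)$.

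By Jackson's theorem, $\sum_{|\xi|\ge R}|\hat V(\xi)|^2\le CR^{-2s}$ for $R\ge1$, and the same holds for $g$. Apply the Cauchy--Schwarz inequality on each block $2^j\le|\xi|<2^{j+1}$. Since $M>2s$, the series is at most
$$C\sum_{j\ge0}2^{-2js}\min\{1,(2^j\gamma)^M\}\le C\gamma^{2s}$$
in absolute value. This proves \eqref{cross}.

Taking $g=f$ and using Lemma \ref{l1} gives $\beta_n=O(\gamma^{2s}+\gamma^p)$, which is the first claim. Under the additional conditions on $s$ and $\delta$ this is $o(n^{-1/2})$, and \eqref{lin} follows from Lemma \ref{l3}. \hfill$\Box$

\medskip\noindent{\bf Proof of Corollary \ref{c1}.}
We have $R_n\ge\beta_n$. For the lower bounds, Theorem \ref{t1}(i) lets us pass to subsequences with $\lambda\to\infty$.

If $s\le p/4$, Theorem \ref{t1}(ii) gives $\beta_n\ge c(\lambda/n)^{2s/p}$, so $\sqrt n\,\beta_n\to\infty$. With Theorem \ref{t3}, this proves (i).

Let the kernels be real, with $p\ge8$ and $s<p/2$. By Theorem \ref{t1}(ii) and (iii), for each large $n$ either
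$$\beta_n\ge c\gamma^4=c(\lambda/n)^{4/p}$$
or
$$\beta_n\ge c\max\{\gamma^{2s},\gamma^{2-p}/n\}\ge cn^{-2s/(2s+p-2)}.$$
If $s<p/2-1$, both bounds are of larger order than $n^{-1/2}$. If $s\ge p/2-1$, apply Theorem \ref{t2} with smoothness $\min(s,p/2)$, enlarging $L$ if necessary. This proves (ii).

Finally, $2s/(2s+p-2)\ge4/p$ exactly when $s\ge(2p-4)/(p-4)$. In that range both alternatives give $\beta_n\ge cn^{-2s/(2s+p-2)}$. Theorem \ref{t2} attains this order when $s\le p/2-1$, which proves (iii). \hfill$\Box$

\medskip\noindent{\bf Proof of Theorem \ref{t4}.}
Since $K(0)=0$, the coupling in Lemma \ref{l1} gives $\E\,\ell(g_n(x))=\Phi(g^x)+O(\gamma^p)$. By \eqref{cross} and (C1),
$$\E\,\frac1n\sum_l\ell(g_n(X_l))=\int f\log g+o(n^{-1/2}).$$
Put
$$T'=\sum_l\{\ell(g_n(X_l))-\log g(X_l)\}-\sum_j\frac fg(X'_j).$$
With $\varepsilon$ as in the proof of Lemma \ref{l3}, the following hold for all $l$ and $j$, outside an event of probability $O(ne^{-c\sqrt\lambda})$:
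\begin{itemize}
\item $g_n(X_l)=g(X_l)+O(\varepsilon)$ and $f_n(X'_j)=f(X'_j)+O(\varepsilon)$;
\item at most $C\lambda$ of the $X_l$ lie in $X'_j-\gamma Q$.
\end{itemize}
Then deleting $X_l$ changes $T'$ by $O(\varepsilon)$. By the expansion used in Lemma \ref{l3}, deleting $X'_j$ changes $T'$ by
$$\frac{\Re f_n(X'_j)-f(X'_j)}{g(X'_j)}+O(\varepsilon)=O(\varepsilon).$$
On the exceptional event the changes are $O(n)$. The Efron--Stein inequality gives $\Var\,T'=o(n)$. Since $\E\,n^{-1}\sum_j(f/g)(X'_j)=1$, we obtain
$$\frac1n\sum_l\ell(g_n(X_l))=\frac1n\sum_l\log g(X_l)+\frac1n\sum_j\Big\{\frac fg(X'_j)-1\Big\}+o_{L^2}(n^{-1/2}).$$
Combining this with \eqref{lin} completes the proof. \hfill$\Box$

\section*{References}
\begin{enumerate}
\item Al-Saleh, M.F. and Al-Omari, A.I. (2002). Multistage ranked set sampling. {\em Journal of Statistical Planning and Inference}, {\bf 102}, 273--286.
\item Amini, M. and Mahdizadeh, M. (2015). Nonparametric estimation of the entropy using a ranked set sample. arXiv:1501.06117.
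\item Berrett, T.B., Samworth, R.J. and Yuan, M. (2019). Efficient multivariate entropy estimation via $k$-nearest neighbour distances. {\em Annals of Statistics}, {\bf 47}, 288--318.
\item Birg\'e, L. and Massart, P. (1995). Estimation of integral functionals of a density. {\em Annals of Statistics}, {\bf 23}, 11--29.
\item Chen, Z. (1999). Density estimation using ranked set sampling data. {\em Environmental and Ecological Statistics}, {\bf 6}, 135--146.
\item Dell, T.R. and Clutter, J.L. (1972). Ranked set sampling theory with order statistics background. {\em Biometrics}, {\bf 28}, 545--555.
\item Gin\'e, E. and Nickl, R. (2008). A simple adaptive estimator of the integrated square of a density. {\em Bernoulli}, {\bf 14}, 47--61.
\item Hall, P. and Morton, S.C. (1993). On the estimation of entropy. {\em Annals of the Institute of Statistical Mathematics}, {\bf 45}, 69--88.
\item Joe, H. (1989). Estimation of entropy and other functionals of a multivariate density. {\em Annals of the Institute of Statistical Mathematics}, {\bf 41}, 683--697.
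\item Kandasamy, K., Krishnamurthy, A., P\'oczos, B., Wasserman, L. and Robins, J.M. (2015). Influence functions for machine learning: nonparametric estimators for entropies, divergences and mutual informations. arXiv:1411.4342.
\item Laurent, B. (1996). Efficient estimation of integral functionals of a density. {\em Annals of Statistics}, {\bf 24}, 659--681.
\item McIntyre, G.A. (1952). A method for unbiased selective sampling, using ranked sets. {\em Australian Journal of Agricultural Research}, {\bf 3}, 385--390.
\item Stefanski, L.A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. {\em Communications in Statistics: Theory and Methods}, {\bf 18}, 4335--4358.
\item Stokes, S.L. and Sager, T.W. (1988). Characterization of a ranked-set sample with application to estimating distribution functions. {\em Journal of the American Statistical Association}, {\bf 83}, 374--381.
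\item Wright, E.M. (1959). Prouhet's 1851 solution of the Tarry--Escott problem of 1910. {\em American Mathematical Monthly}, {\bf 66}, 199--201.
\end{enumerate}

\end{document}
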